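\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\F}{\mathbb{F}_q}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\bias}{bias}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\ex}{ex}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
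\newtheorem{theorem}{Theorem}

\begin{document}
\title{Sharp Bounds for Tensor Rank Minimization over Finite Fields with Sensing Tensors of Bounded Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of a tensor of order $d$, dimension $n$ and rank at most $r$ over $\F$ from nonadaptive linear measurements whose sensing tensors have rank at most $s$. The measurements may pass through a $q$-ary symmetric channel of capacity $C>0$, and each fixed tensor must be recovered with high probability. For fixed $q,d,s,C$, and for $r\to\infty$ with $r=o(n)$, the optimal number of measurements is $(1+o(1))\kappa nr/C$, where $\kappa$ is the maximum of $k/[1-(1-(1-1/q)^{d-k})^s]$ over $2\le k\le d$. The converse covers all designs and decoders, and it is matched by independent random measurements and rank minimization. In this regime, rank-one sensing tensors attain the unrestricted value $dnr/C$ exactly when $q\ge d$, while over $\mathbb{F}_2$ they need $2^{d-1}nr/C$ measurements. The formula also gives the smallest sensing rank at which nothing is lost.
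\end{abstract}

\section{Introduction}

In tensor rank minimization, an unknown array is observed through its inner products with a list of sensing tensors, and one looks for the array of smallest rank that explains the observations. Emad and Milenkovic~\cite{EM11} analyzed this problem over $\F$. They showed that about $dnr$ uniformly random sensing tensors recover a tensor of order $d$, dimension $n$ and small rank $r$, and that fewer do not. For measurements sent through a $q$-ary symmetric channel of capacity $C$, their converse is $dnr/C$ to first order.

A uniformly random sensing tensor takes $n^d$ symbols to describe, far more than the unknown tensor does. It is therefore natural to ask how much simpler the sensing tensors can be made before the number of measurements has to grow. A sensing tensor of rank $s$ is described by $sdn$ symbols. The corresponding measurement is a sum of $s$ evaluations of the unknown multilinear form, so the case $s=1$ is recovery from black-box evaluations.

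Several restricted measurement models have been studied. For matrices over finite fields, Tan, Balzano and Draper~\cite{TBD12} proved that sparse sensing matrices, with $\Omega(n\log n)$ nonzero entries, are as good as dense ones. Factored measurements were proposed by Recht, Fazel and Parrilo~\cite{RFP10}; results for real tensors can be found in~\cite{SRT15,K25}. The closest work on rank-one measurements over finite fields is that of Forbes and Shpilka~\cite{FS12}. They construct $O(dn(2r)^{O(\log d)}(d\log(2dn))^d)$ explicit rank-one measurements, over any field, that determine all tensors of rank at most $r$. Evaluation sets over small fields are known to incur a cost exponential in the degree; see Bshouty~\cite{B14}. Without explicitness, the union bound of~\cite{EM11} shows that $dnr/(-\log_q(1-(1-1/q)^d))$ noise-free rank-one measurements suffice to first order. Over $\mathbb{F}_2$ this is about $(\ln 2)d2^dnr$. We are not aware of an earlier determination of the correct constant, even for $s=1$.

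We determine the constant for every $s$. Put $\theta=1-1/q$ and
\begin{equation}\label{kappa}
p_k=1-(1-\theta^{d-k})^s,\qquad \kappa=\max_{2\le k\le d}\frac{k}{p_k}.
\end{equation}
Fix $q$, $d\ge2$, $s\ge1$ and the channel, and let $r\to\infty$ with $r=o(n)$. Our results show that $(1+o(1))\kappa nr/C$ nonadaptive measurements of rank at most $s$ are necessary and sufficient. The guarantee is the one delivered by the achievability proofs in~\cite{EM11}: for each fixed tensor, the error probability is small. This is called weak recovery in~\cite{TBD12}. For $s=1$,
\begin{equation}\label{rankone}
\kappa=\begin{cases} d & \text{if } q\ge d,\\[2pt] q\left(\frac{q}{q-1}\right)^{d-q} & \text{if } q<d.\end{cases}
\end{equation}
Thus the bound of~\cite{EM11} extends to rank-one measurements if and only if the field has at least $d$ elements. Over smaller fields it extends to sensing tensors of an explicit constant rank, and to no smaller rank.

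The converse comes from tensors $\bv_1\otimes\cdots\otimes\bv_{d-k}\otimes\bS$, where $\bS$ has order $k$. They carry about $knr$ symbols, but on average any design detects them with at most a fraction $p_k$ of its measurements. The main work is to show that nothing is harder than these examples. We assign a level $k$ to every competitor of the true tensor. There are at most about $q^{knr}$ competitors of level $k$. For $k\ge1$, each of them is tested almost perfectly by a fraction $p_k$ of the measurements, and the possible sets of testing measurements are few enough to be controlled simultaneously.

This classification is related to structure theorems for biased multilinear forms~\cite{J20,M19}, which we do not use. Our tools are Lovett's inequalities for the bias~\cite{L19}, the substitution method (see~\cite{AFT11}), the footprint bound~\cite{GH00}, and a potential argument of the kind used in regularity lemmas.

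Section~\ref{sec:model} sets up the model and proves the counting lemmas. Section~\ref{sec:free} treats noise-free measurements, and Section~\ref{sec:noisy} treats the $q$-ary symmetric channel.

\section{The Model}\label{sec:model}

The prime power $q$ and the integers $d\ge2$ and $s\ge1$ are fixed. Logarithms and entropies are to base $q$, and $[d]=\{1,\dots,d\}$. Let $\cV=\F^n$, with the standard pairing, and let $\cU^\perp$ be the annihilator of a subspace $\cU$. The rank of $\bT\in\cV^{\otimes d}$ is the least number of outer products with sum $\bT$. The set of tensors of rank at most $r$ is $\cT=\cT(n;d;r;q)$, where $r\ge1$.

We identify $\bT$ with the multilinear form
\[
\bT(\bx_1,\dots,\bx_d)=\langle \bx_1\otimes\cdots\otimes\bx_d,\bT\rangle .
\]
Fixing all arguments except the $j$th gives a vector of $\cV$, called a mode-$j$ fiber. The span of these fibers is $\spn_j(\bT)$. It lies in the span of the $j$th factors of any decomposition of $\bT$, so its dimension is at most $\rank(\bT)$.

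A \emph{design of rank $s$} is a random list $\cM=(\bM^{(1)},\dots,\bM^{(m)})$ of tensors of rank at most $s$. Its joint distribution is arbitrary, but does not depend on the unknown $\bT^*\in\cT$. The noise-free measurements are $y_i=\langle\bM^{(i)},\bT^*\rangle$. The noisy ones are $\tilde y_i=y_i+z_i$, where the $z_i$ are independent of each other and of $\cM$, with
\[
\Pr(z_i=v)=P_\epsilon(v)\triangleq\begin{cases}1-\epsilon & v=0,\\ \epsilon/(q-1)& v\ne0.\end{cases}
\]
We assume $0\le\epsilon<\theta$. The entropy of $P_\epsilon$ is denoted by $H_q(\epsilon)$, and the capacity is $C=1-H_q(\epsilon)>0$. A decoder computes $\hat\bT$ from $\cM$ and the measurements. Its error probability is
\[
P_e\triangleq\max_{\bT^*\in\cT}\Pr(\hat\bT\ne\bT^*).
\]
The converses in~\cite{EM11} concern a uniformly random $\bT^*$. Ours concern this maximum.

In the \emph{product design}, the sensing tensors are independent copies of
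\[
\bM=\sum_{l=1}^s\bx_{l,1}\otimes\cdots\otimes\bx_{l,d},
\]
where the $\bx_{l,j}$ are independent and uniform in $\cV$. We call these $sd$ vectors the \emph{seed} of $\bM$.

\begin{remark}\label{rem:kappa}
The numbers $p_k$ in~\eqref{kappa} increase with $k$, and $p_d=1$, so $\kappa\ge d$. Concavity of $t\mapsto1-(1-t)^s$ gives $p_1\ge\theta p_2\ge p_2/2$. Hence
\begin{equation}\label{kp}
k\le\kappa p_k\qquad\text{for all }1\le k\le d.
\end{equation}
The sequence $k\theta^k$ is nondecreasing up to $k=q$ and strictly decreasing afterwards, which gives~\eqref{rankone}. In general, $\kappa=d$ if and only if
\begin{equation}\label{noloss}
(1-\theta^j)^s\le j/d\qquad\text{for all }1\le j\le d-2.
\end{equation}
For $q=2$ and $d=3,4,5,6$, the smallest such $s$ is $2,3,4,7$, respectively.
\end{remark}

For a linear space $\cH$ of multilinear forms, let $\nu(\cH)$ be the probability that all its members vanish at a uniformly random point. Forms in no variables are scalars. The \emph{bias} of a multilinear form $F$ in $k\ge1$ vector variables~\cite{GW11,L19} is
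\[
\bias(F)=\Pr\big(F(\bx_1,\dots,\bx_{k-1},\cdot)\equiv0\big).
\]
We use the following facts.

\begin{itemize}
\item[(F1)] The value of $F$ at a random point is a mixture of the constant $0$, with weight $\bias(F)$, and the uniform distribution. In particular, the bias does not depend on which argument is left open.
\item[(F2)] Restricting variables to subspaces cannot decrease $\nu$ or the bias. Indeed, once the other variables are fixed, the common zeros in one variable form a subspace, whose codimension cannot grow under restriction.
\item[(F3)] A nonzero multilinear form in $a$ variables is nonzero with probability at least $\theta^a$, by induction on $a$. Thus a nonzero tensor of order $d$ has bias at most $1-\theta^{d-1}$.
\item[(F4)] For multilinear forms on the same product space, $\bias(F+G)\ge\bias(F)\bias(G)$~\cite[Theorem~1.5]{L19}. Also, $\Pr(F_1=\dots=F_s=0)\ge\prod_l\Pr(F_l=0)$~\cite[Claim~1.6]{L19}.
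\end{itemize}

The \emph{excess} of $\bT$ over $\bT^*$ is
\[
\ex(\bT,\bT^*)=\sum_{j=1}^d\dim\frac{\spn_j(\bT)+\spn_j(\bT^*)}{\spn_j(\bT^*)}.
\]

\begin{lemma}[Lower Bound]\label{lem:lower}
For $k\ge2$ and $r\le n$, one has $|\cT(n;k;r;q)|\ge q^{kr(n-r)}$.
\end{lemma}
\begin{proof}
Consider the sums $\sum_{i=1}^r\bigotimes_{j=1}^k\mathbf{u}_i^{(j)}$ in which the first $r$ coordinates of $\mathbf{u}_i^{(j)}$ agree with those of the unit vector $\mathbf{e}_i$. Setting all arguments except the $j$th to $\mathbf{e}_i$ returns $\mathbf{u}_i^{(j)}$. These $q^{kr(n-r)}$ sums are therefore distinct.
\end{proof}

\begin{lemma}[Upper Bound]\label{lem:upper}
For $\bT^*\in\cT$ and $w\ge0$, at most $q^{nw+3dr^2}$ tensors $\bT\in\cT$ have $\ex(\bT,\bT^*)\le w$.
\end{lemma}
\begin{proof}
The $d$ summands of the excess can be chosen in at most $(r+1)^d\le q^{dr^2}$ ways. The spaces $\spn_j(\bT)+\spn_j(\bT^*)$ can then be chosen in at most $q^{nw}$ ways, and each has dimension at most $2r$. Projecting a decomposition of $\bT$ onto these spaces shows that its $dr$ factors can be taken inside them. This leaves at most $q^{2dr^2}$ choices.
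\end{proof}

The excess will be bounded by running the substitution method through the modes in a random order.

\begin{lemma}[Substitution]\label{lem:subst}
Let $\cY_1,\dots,\cY_d$ be subspaces of $\cV$, and let $0\le k\le d$. Suppose that $\bT(\bx_1,\dots,\bx_d)=0$ whenever $\bx_j\in\cY_j^\perp$ for at least $k+1$ indices $j$. Then
\begin{equation}\label{subst}
\sum_{j=1}^d\dim\frac{\spn_j(\bT)+\cY_j}{\cY_j}\le k\rank(\bT).
\end{equation}
\end{lemma}
\begin{proof}
Choose complements $\cV=\cY_j\oplus\cY_j'$. Write $\bT=\sum_{J\subseteq[d]}\bT_J$, where the component $\bT_J$ uses $\cY_j'$ in the modes $j\in J$ and $\cY_j$ in the others. The hypothesis says that $\bT_J=0$ for $|J|>k$. This settles $k=0$, so let $k\ge1$.

The image of $\spn_j(\bT)$ in $\cV/\cY_j\cong\cY_j'$ is $\sum_{J\ni j}\spn_j(\bT_J)$. List the sets $J\ni j$ in order of nonincreasing size. Let $c_{j,J}$ be the gain in dimension when $\spn_j(\bT_J)$ is added to the sum of the preceding spaces. The left side of~\eqref{subst} equals $\sum_{j,J}c_{j,J}$.

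Fix an order of the modes and a shortest decomposition of $\bT$. We visit the modes in this order, and apply to mode $j$ a linear map $\pi_j:\cV\to\cY_j$ that is the identity on $\cY_j$. Suppose that the modes in $B$ have been visited, that $j$ is next, and that the current tensor is $\tilde\bT$.

If $j\in J$ and $J\cap B=\emptyset$, then $\tilde\bT_J$ is $\bT_J$ plus images of the components $\bT_{J\cup K}$ with $\emptyset\ne K\subseteq B$. The maps applied so far do not act on mode $j$, and the sets $J\cup K$ precede $J$ in the list. Hence $\spn_j(\tilde\bT_J)$ and $\spn_j(\bT_J)$ agree modulo the sum of the preceding spaces. It follows that $\spn_j(\tilde\bT)$ has dimension at least
\[
g_j=\sum_{J\ni j,\ J\cap B=\emptyset}c_{j,J}
\]
modulo $\cY_j$. So $g_j$ of the remaining terms of the decomposition have $j$th factors that are independent modulo $\cY_j$. Choose $\pi_j$ to annihilate these factors, and discard those terms.

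No term is discarded twice, so $\sum_jg_j\le\rank(\bT)$. In a uniformly random order, $j$ comes first among the elements of $J$ with probability $1/|J|$. Averaging gives $\sum_{j,J}c_{j,J}/|J|\le\rank(\bT)$. Since $c_{j,J}=0$ for $|J|>k$, this proves~\eqref{subst}.
\end{proof}

\section{Noise-free Scenario}\label{sec:free}

In this section the decoder observes $\by=(y_1,\dots,y_m)$.

\subsection{Converse}

\begin{theorem}[Converse I]\label{thm:conv1}
Let $0<\gamma<1$ and $1\le r\le\gamma n/2$. If $m\le(1-\gamma)\kappa nr$, then every design of rank $s$ and every decoder have
\begin{equation}\label{pe}
P_e\ge\frac{\gamma}{2}-\frac1n-dq^{-n}.
\end{equation}
\end{theorem}
\begin{proof}
Let $k$ attain the maximum in~\eqref{kappa}. Take
\[
\bT^*=\bv_1\otimes\cdots\otimes\bv_{d-k}\otimes\bS\in\cT,
\]
where the $\bv_j$ are uniform in $\cV$, the tensor $\bS$ is uniform in $\cT(n;k;r;q)$, and all of them and $\cM$ are independent. Reveal $\bv=(\bv_1,\dots,\bv_{d-k})$ to the decoder. Unless some $\bv_j$ is zero, $\bT^*$ and $\bv$ determine $\bS$. Thus $\bS$ can be estimated with error probability at most $P_e+dq^{-n}$. Fano's inequality~\cite{CT06} and Lemma~\ref{lem:lower} give
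\begin{equation}\label{fano}
P_e+dq^{-n}\ge1-\frac{I(\bS;\by\mid\bv,\cM)+1}{kr(n-r)}.
\end{equation}

Condition on $\cM$, and fix a decomposition $\bM^{(i)}=\sum_{l=1}^s\bigotimes_j\mathbf{w}_{l,j}$. Put $f_l(\bv)=\prod_{j\le d-k}\langle\mathbf{w}_{l,j},\bv_j\rangle$. Call measurement $i$ \emph{active} if some $f_l(\bv)$ is nonzero. An inactive measurement has $y_i=0$ for every $\bS$. Each $f_l$ is nonzero with probability at most $\theta^{d-k}$, so (F4) gives
\begin{equation}\label{active}
\Pr(\text{measurement $i$ is active})\le p_k .
\end{equation}
For $k=d$ this bound is trivial. Consequently,
\[
I(\bS;\by\mid\bv,\cM)\le\sum_iH(y_i\mid\bv,\cM)\le p_km\le(1-\gamma)knr.
\]
Finally, $n-r\ge(1-\gamma/2)n$ implies $kr(n-r)\ge n$, and $(1-\gamma)/(1-\gamma/2)\le1-\gamma/2$. Substitution in~\eqref{fano} yields~\eqref{pe}.
\end{proof}

\subsection{Achievability}

Let $\by_\bT$ be the vector of noise-free measurements of $\bT$. As in~\cite{EM11}, we use the decoder
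\begin{equation}\label{dec1}
\hat\bT=\arg\min\{\rank(\bT):\ \by_\bT=\by\}.
\end{equation}
It succeeds if $\bT^*$ is the only feasible member of $\cT$. To analyze it, we need conditions under which a space of forms rarely vanishes.

Let $\cH$ be a space of multilinear forms in variables $\bx_i\in\cV_i$, $i\in S$, where the $\cV_i$ are finite-dimensional spaces over $\F$. A \emph{contraction} of $\cH$ is the space obtained by fixing the values of some, possibly none, of the variables. We write $\partial_\bx\cH$ for the contraction in which a single variable is set to $\bx$.

\begin{lemma}\label{lem:foot}
Let $|S|=a\ge1$ and $\dim\cH=h>0$. If $\dim\partial_\bx\cH\le\Delta$ for all $i\in S$ and $\bx\in\cV_i$, then
\[
\nu(\cH)\le(1-\theta^a)^{h/(a\Delta)}.
\]
\end{lemma}
\begin{proof}
Choose coordinates and a monomial order. The members of $\cH$ have $h$ distinct leading monomials, each a product of $a$ coordinates. Let $t$ be a coordinate, with corresponding basis vector $\mathbf{e}$. If $f$ has leading monomial $t\mu$, then $\partial_{\mathbf{e}}f$ has leading monomial $\mu$. Hence $t$ divides at most $\Delta$ of the $h$ monomials. A greedy choice gives $N\ge h/(a\Delta)$ pairwise coprime ones.

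We now apply the footprint argument~\cite{GH00}. Every function on the common zero set of $\cH$ is a polynomial. Reduce it using the relations $t^q=t$ and the $N$ forms with the chosen leading monomials. The result involves only monomials that have all exponents below $q$ and are divisible by none of the chosen ones. The number of such monomials therefore bounds the number of zeros. They make up a fraction $(1-\theta^a)^N$ of the monomials with exponents below $q$, and the latter are as many as the points of the domain.
\end{proof}

For $I\subseteq S$, call $\cH$ \emph{$(L,u)$-stable on $I$} if the following holds for every contraction of $\cH$: restricting each remaining variable with index in $I$ to a subspace of codimension at most $L$ lowers the dimension by at most $u$. The loss is the dimension of the kernel of the restriction map. Stability therefore passes to subspaces of $\cH$, as well as to contractions.

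\begin{lemma}\label{lem:stable}
Let $0<\eta<1$, $\delta>0$ and $L=\lceil\log(1/\eta)\rceil$. There is $\sigma=\sigma(q,d,\eta,\delta)>0$ with the following property. Suppose that $R>0$, $|S|<d$, $\dim\cH\ge\delta R$, and $\cH$ is $(L,\sigma R)$-stable on $I$. Then the variables outside $I$ can be fixed so that the resulting contraction $\cH'$ has $\nu(\cH')\le d\eta$.
\end{lemma}
\begin{proof}
\emph{Step 1.} We show by induction on $a=|S|$ that for every $\delta>0$ there is $\sigma_a=\sigma_a(\delta)>0$ such that $\nu(\cH)\le a\eta$ whenever
\begin{itemize}
\item[(i)] $\dim\cH\ge\delta R$ and $\cH$ is $(L,\sigma_aR)$-stable on $I$;
\item[(ii)] $\dim\partial_\bx\cH\le\sigma_aR$ for all $i\in S\setminus I$ and $\bx\in\cV_i$.
\end{itemize}
For $a=0$ we have $\cH=\F$ and $\nu(\cH)=0$, so we may take $\sigma_0=1$. For $a\ge1$, choose an integer $N\ge1$ with $(1-\theta^a)^N\le\eta$, and put
\[
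\delta'=\frac{\delta\eta}{6aN},\qquad\sigma_a(\delta)=\min\{\delta',\sigma_{a-1}(\delta')\}.
\]
For $i\in I$, let $\cB_i=\{\bx\in\cV_i:\dim\partial_\bx\cH<\delta'R\}$.

Suppose first that some $\cB_i$ has density at most $\eta$. For $\bx\notin\cB_i$, the induction hypothesis applies to $\partial_\bx\cH$ with parameter $\delta'$. Condition (ii) is inherited because contractions commute and do not increase dimension. Averaging over $\bx$ gives $\nu(\cH)\le\eta+(a-1)\eta$.

Otherwise every $\cB_i$ has density above $\eta$, so its span $\cV_i'$ has codimension at most $L$. The set $\cB_i$ is closed under scalar multiplication, and thus defines a connected Cayley graph on $\cV_i'$. Along a shortest path in this graph, the closed neighborhoods of every third vertex are disjoint, and each has density above $\eta$. Hence every element of $\cV_i'$ is a sum of at most $3/\eta$ elements of $\cB_i$.

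The map $\partial_\bx$ depends linearly on $\bx$, and the rank of linear maps is subadditive. So
\[
\dim\partial_\bx\cH\le\Delta\triangleq3\delta'R/\eta\qquad(\bx\in\cV_i').
\]
By (ii), the same bound holds for the variables outside $I$. Restrict each variable $i\in I$ to $\cV_i'$. By stability, the restricted space has dimension at least $\delta R/2=aN\Delta$. Lemma~\ref{lem:foot} and (F2) now give $\nu(\cH)\le\eta$.

\emph{Step 2.} Put $\delta_0=\delta$, and let $\delta_{t+1}$ be the minimum of $\delta_t$ and the numbers $\sigma_a(\delta_t)$, $a<d$. Set $\sigma=\delta_d$ and $\cH_0=\cH$. Given $\cH_t$, if fixing one remaining variable outside $I$ can produce a space of dimension at least $\delta_{t+1}R$, let $\cH_{t+1}$ be such a space.

The process stops at some $t<d$. The space $\cH_t$ then satisfies (i) and (ii) with parameter $\delta_t$, so $\nu(\cH_t)\le d\eta$. By averaging, the remaining variables outside $I$ can be fixed without increasing $\nu$.
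\end{proof}

We can now classify the competitors of $\bT^*$. For $J\subseteq[d]$ and a tuple $\ba=(\ba_i)_{i\notin J}$ of vectors, let $\bD_\ba$ be the form in the modes $J$ obtained from $\bD$ by setting $\bx_i=\ba_i$ for $i\notin J$.

\begin{lemma}[Levels]\label{lem:levels}
For $\eta,\delta\in(0,1)$ there is an integer $b=b(q,d,\eta,\delta)$ with the following property. Every pair of distinct tensors $\bT,\bT^*\in\cT$, with difference $\bD=\bT-\bT^*$, can be assigned a level $k\in\{0,\dots,d\}$ such that:
\begin{itemize}
\item[(a)] $\ex(\bT,\bT^*)\le(k+\delta)r+db$.
\item[(b)] If $k\ge1$, there are a $k$-element set $J\subseteq[d]$ and a set $\cA$ of tuples $(\ba_i)_{i\notin J}$, of density at least $\theta^{d-k}$, such that $\bias(\bD_\ba)\le\eta$ for all $\ba\in\cA$. Membership in $\cA$ is determined by the values of $b$ linear forms on each $\ba_i$.
\end{itemize}
\end{lemma}
\begin{proof}
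Put $R=2r$, $\eta_1=\eta^{2^d}/d$ and $\delta_1=\delta/(2d^2)$. Take $L$ and $\sigma$ from Lemma~\ref{lem:stable} with parameters $\eta_1$ and $2^{-d}\delta_1$, and let $b=\lceil3^dL/\sigma\rceil$.

\emph{Step 1: stable subspaces.} Let $\cZ_1,\dots,\cZ_d$ be subspaces of $\cV$, and let $I\subseteq S\subsetneq[d]$. Take the span of all forms obtained from $\bD$ by fixing the variables outside $S$, and restrict $\bx_i$ to $\cZ_i$ for $i\in I$. Call the resulting space $\cH_{S,I}$. Its dimension is at most $\rank(\bD)\le R$, so
\[
\Phi=\sum_{I\subseteq S\subsetneq[d]}\dim\cH_{S,I}\le3^dR.
\]
Start with $\cZ_i=\cV$. As long as $\Phi$ can be lowered by more than $\sigma R$ by passing to subspaces of codimension at most $L$ in the $\cZ_i$, do so. There are at most $3^d/\sigma$ steps, so each final $\cZ_i$ has codimension at most $b$ in $\cV$.

No summand of $\Phi$ increases under restriction. Hence no summand can now be lowered by more than $\sigma R$ in such a step. Every contraction of $\cH_{S,I}$ is a subspace of some $\cH_{S',I\cap S'}$. Therefore $\cH_{S,I}$ is $(L,\sigma R)$-stable on $I$.

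\emph{Step 2: the level.} For $j\notin I$, let $\cU_{j,I}$ be the span of the mode-$j$ fibers of $\bD$ in which $\bx_i\in\cZ_i$ for all $i\in I$. Put $\cU_j^t=\sum_{|I|=t}\cU_{j,I}$, so that
\[
\spn_j(\bD)=\cU_j^0\supseteq\cU_j^1\supseteq\cdots\supseteq\cU_j^d=0.
\]
Let $k$ be the largest element of $[d]$ for which
\begin{equation}\label{drop}
\dim\cU_j^{k-1}-\dim\cU_j^k\ge\delta_1R\quad\text{for some }j,
\end{equation}
and let $k=0$ if there is none. Put $\cW_j=\cU_j^k$. Maximality of $k$ gives $\dim\cW_j\le d\delta_1R=\delta r/d$ for every $j$.

\emph{Step 3: proof of (a).} Let $\cY_j=\spn_j(\bT^*)+\cZ_j^\perp+\cW_j$. Suppose that $\bx_i\in\cY_i^\perp$ for $k+1$ indices $i$. Call one of them $j$, and let $I$ consist of the other $k$. The form $\bT^*$ vanishes at this point because $\bx_j$ annihilates $\spn_j(\bT^*)$. The form $\bD$ also vanishes there, because its mode-$j$ fiber lies in $\cU_{j,I}\subseteq\cW_j$. Thus Lemma~\ref{lem:subst} applies to $\bT$, and
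\[
\ex(\bT,\bT^*)\le kr+\sum_j(b+\dim\cW_j)\le(k+\delta)r+db.
\]

\emph{Step 4: proof of (b).} Let $k\ge1$, and take $j$ as in~\eqref{drop}. Some $I\not\ni j$ of size $k-1$ satisfies
\begin{equation}\label{big}
\dim(\cU_{j,I}+\cW_j)-\dim\cW_j\ge2^{-d}\delta_1R.
\end{equation}
Put $J=I\cup\{j\}$. Let $F$ be the restriction of $\bD$ to $\bx_j\in\cW_j^\perp$ and $\bx_i\in\cZ_i$ for $i\in I$. The forms obtained from $F$ by fixing $\bx_j$ constitute a subspace of $\cH_{[d]\setminus\{j\},I}$, whose dimension is the left side of~\eqref{big}. Applying Lemma~\ref{lem:stable} to this subspace gives a tuple $\ba^0=(\ba_i^0)_{i\notin J}$ with
\[
\bias(F_{\ba^0})\le d\eta_1=\eta^{2^d}.
\]

We next randomize this tuple one component at a time. Suppose that $\bias(F_\ba)\le\beta$. Replace the component $\ba_i$ by each of the $q$ vectors $\bx+t\ba_i$, $t\in\F$, where $\bx$ is arbitrary. The difference of any two resulting forms is a nonzero scalar multiple of $F_\ba$. By (F4), at most one of them has bias above $\sqrt\beta$. So a uniformly random replacement of $\ba_i$ gives bias at most $\sqrt\beta$ with probability at least $\theta$. After $d-k$ replacements, we find that
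\[
\cA=\{\ba:\bias(F_\ba)\le\eta\}
\]
has density at least $\theta^{d-k}$. By (F2), $\bias(\bD_\ba)\le\eta$ on $\cA$.

Finally, suppose that $\ba_i\in\cZ_i$ for some $i\notin J$. The relevant mode-$j$ fibers then lie in $\cU_{j,I\cup\{i\}}\subseteq\cW_j$, so $F_\ba=0$. By multilinearity, $F_\ba$ depends only on the cosets $\ba_i+\cZ_i$. Each coset is specified by $b$ linear forms.
\end{proof}

The next lemma restates this classification for the product design. Once $\bT^*$ is fixed, the level of $\bT$ means the level of the pair $(\bT,\bT^*)$.

\begin{lemma}\label{lem:design}
Take $\eta,\delta,b$ as in Lemma~\ref{lem:levels}, put $b'=d+db+q^{db}$, and assume $db/\delta\le r\le\delta n/(3d)$. Fix $\bT^*\in\cT$, and let $\bM$ be one sensing tensor of the product design.
\begin{itemize}
\item[(a)] At most $q^{(k+3\delta)nr}$ tensors have level $k$.
\item[(b)] There is a family $\mathfrak{E}$ of at most $q^{b'n}$ events, defined on the seed, with the following property. For each $\bT$ of level $k\ge1$, some $\cE\in\mathfrak{E}$ has $\Pr(\cE)\ge p_k$ and
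\[
\Pr(\langle\bM,\bT-\bT^*\rangle=v\mid\cE)\le1/q+\eta\quad(v\in\F).
\]
\item[(c)] For each $\bT\ne\bT^*$, the distribution of $\langle\bM,\bT-\bT^*\rangle$ is a mixture of the constant $0$, with weight $\beta\le1-\theta^{d-1}$, and the uniform distribution.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) follows from Lemmas~\ref{lem:upper} and~\ref{lem:levels}(a). Part (c) follows from (F1) and (F3), with $\beta=\bias(\bT-\bT^*)^s$.

For (b), let $\cE$ be the event that $(\bx_{l,i})_{i\notin J}\in\cA$ for at least one $l\in[s]$. Its probability is at least $p_k$. Condition on any values of the seed vectors in the modes outside $J$ for which $\cE$ holds. The measurement of $\bT-\bT^*$ is then a sum of $s$ independent terms, one of which is the value of a form of bias at most $\eta$. By (F1), it takes each value with probability at most $1/q+\eta$.

The event $\cE$ is specified by $J$, by at most $db$ linear forms, and by a set of values of these forms. There are at most $2^dq^{dbn}2^{q^{db}}\le q^{b'n}$ possibilities.
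\end{proof}

\begin{theorem}[Achievability I]\label{thm:ach1}
For every $\gamma>0$ there are $r_0,c>0$, depending only on $q,d,s,\gamma$, such that the following holds. Let $r_0\le r\le cn$ and $m\ge(1+\gamma)\kappa nr$, and use the product design. For each $\bT^*\in\cT$, with probability at least $1-e^{-cm}$, no other $\bT\in\cT$ has $\by_\bT=\by$. In particular, decoder~\eqref{dec1} has $P_e\le e^{-cm}$.
\end{theorem}
\begin{proof}
Put
\[
c_1=\min\left\{\frac{\theta^d}{\ln q},\ \frac{\gamma p_1}{1+\gamma}\right\},\qquad\delta=\frac{c_1}{12}.
\]
Choose $0<\eta<\min\{p_1,\theta\}$ so small that $(1/q+\eta)^{p_k-\eta}\le q^{-p_k+c_1/4}$ for all $k\in[d]$. We take $r_0$ large enough and $c$ small enough for Lemma~\ref{lem:design} to apply. Note that $m\ge nr$.

Let $\cG$ be the event that every $\cE\in\mathfrak{E}$ holds for at least $(\Pr(\cE)-\eta)m$ of the $m$ seeds. By Hoeffding's inequality~\cite{H63}, $\cG$ fails with probability at most
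\[
q^{b'n}e^{-2\eta^2m}\le e^{-\eta^2m},
\]
provided that $r_0\ge b'\eta^{-2}\ln q$.

Fix $\bT$ of level $k\ge1$, with its event $\cE$. Condition only on the set of indices whose seeds satisfy $\cE$. The seeds remain independent. If this set has at least $(p_k-\eta)m$ elements, Lemma~\ref{lem:design}(b) bounds the conditional probability of $\by_\bT=\by$ by $(1/q+\eta)^{(p_k-\eta)m}$. Hence
\[
\Pr(\cG,\ \by_\bT=\by)\le q^{-(p_k-c_1/4)m}.
\]
By~\eqref{kp} and Lemma~\ref{lem:design}(a), there are at most $q^{(p_k/(1+\gamma)+c_1/4)m}$ tensors of this level. Together they contribute at most $q^{-c_1m/2}$.

There are at most $q^{c_1m/4}$ tensors of level $0$. By Lemma~\ref{lem:design}(c), each of them is feasible with probability at most $(1-\theta^d)^m\le q^{-c_1m}$.

The total failure probability is at most $e^{-\eta^2m}+(d+1)q^{-c_1m/2}$. This is at most $e^{-cm}$ for large $r_0$ and small $c$.
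\end{proof}

\begin{remark}
Let $m_0$ be the least number of fixed sensing tensors of rank at most $s$ whose noise-free measurements distinguish all members of $\cT$ simultaneously. For every $\gamma\in(0,1)$, there are $r_0,c>0$ such that
\[
(1-\gamma)\kappa nr\le m_0\le(2+\gamma)\kappa nr\qquad(r_0\le r\le cn).
\]
The lower bound follows from Theorem~\ref{thm:conv1}. The upper bound follows from Theorem~\ref{thm:ach1}, applied with $\bT^*=0$ and rank $2r$. We do not close this factor of two.
\end{remark}

\section{Noisy Scenario}\label{sec:noisy}

\subsection{Converse}

The decoder now observes $\tilde\by$. Inactive measurements remain useless, and active ones are limited by the capacity.

\begin{theorem}[Converse II]\label{thm:conv2}
Let $0\le\epsilon<\theta$, $0<\gamma<1$ and $1\le r\le\gamma n/2$. If $m\le(1-\gamma)\kappa nr/C$, then every design of rank $s$ and every decoder satisfy~\eqref{pe}.
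\end{theorem}
\begin{proof}
Choose $k$, $\bv$ and $\bS$ as in the proof of Theorem~\ref{thm:conv1}. Inequality~\eqref{fano} holds with $\tilde\by$ in place of $\by$. Given $\bv$ and $\cM$, the entropy of $\tilde y_i$ is $H_q(\epsilon)$ if measurement $i$ is inactive, and is at most $1$ otherwise. By~\eqref{active},
\begin{align*}
I(\bS;\tilde\by\mid\bv,\cM)&\le\sum_{i=1}^mH(\tilde y_i\mid\bv,\cM)-mH_q(\epsilon)\\
&\le Cp_km\le(1-\gamma)knr.
\end{align*}
The rest of the proof is unchanged.
\end{proof}

\subsection{Achievability}

We use the Hamming-distance decoder of~\cite{EM11},
\begin{equation}\label{dec2}
\hat\bT=\arg\min\{\rank(\bT):\ d_H(\by_\bT,\tilde\by)\le\tau\}.
\end{equation}
A competitor might gain by fitting the noise on the measurements that do not test it well. To rule this out, we require the noise to be typical on the complement of every event in $\mathfrak{E}$.

\begin{theorem}[Achievability II]\label{thm:ach2}
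For $0\le\epsilon<\theta$ and $\gamma>0$ there are $r_0,c,\eta>0$, depending only on $q,d,s,\epsilon,\gamma$, such that the following holds. If $r_0\le r\le cn$ and $m\ge(1+\gamma)\kappa nr/C$, then the product design and decoder~\eqref{dec2} with $\tau=(\epsilon+\eta)m$ have $P_e\le e^{-cm}$.
\end{theorem}
\begin{proof}
Put
\begin{gather*}
g=\theta^{d-1}(\theta-\epsilon),\qquad c_1=\min\left\{\frac{g^2}{2\ln q},\ \frac{\gamma Cp_1}{1+\gamma}\right\},
\end{gather*}
and $\delta=c_1/12$. The number $0<\eta\le g/4$ will be fixed below in terms of $q,\epsilon,c_1$. After that, $r_0$ and $c$ are chosen so that Lemma~\ref{lem:design} applies. Write $\rho=\epsilon+\eta<\theta$, and note that $m\ge nr$.

\emph{Step 1: typicality.} For $\cE\in\mathfrak{E}\cup\{\emptyset\}$, let $N_v$ be the number of indices $i$ for which $z_i=v$ and the $i$th seed does not satisfy $\cE$. Let $\cG_\cE$ be the event that
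\begin{equation}\label{typ}
\big|N_v/m-(1-\Pr(\cE))P_\epsilon(v)\big|\le\eta\qquad(v\in\F).
\end{equation}
By Hoeffding's inequality, all these events hold except with probability at most
\[
2q(q^{b'n}+1)e^{-2\eta^2m}\le e^{-\eta^2m},
\]
when $r_0$ is large. On $\cG_\emptyset$, the fraction $\hat\epsilon$ of nonzero $z_i$ is within $\eta$ of $\epsilon$. In particular, $\bT^*$ is feasible in~\eqref{dec2}.

For $\bT\in\cT\setminus\{\bT^*\}$, put $D_i=\langle\bM^{(i)},\bT-\bT^*\rangle$. The tensor $\bT$ is feasible exactly when $D_i\ne z_i$ for at most $\rho m$ indices.

\emph{Step 2: level $0$.} Condition on a noise vector satisfying $\cG_\emptyset$. The events $D_i\ne z_i$ are independent. By Lemma~\ref{lem:design}(c), their average probability is
\[
\beta\hat\epsilon+(1-\beta)\theta\ge\epsilon+g-\eta\ge\rho+g/2.
\]
By Hoeffding's inequality, $\bT$ is feasible with probability at most $e^{-g^2m/2}\le q^{-c_1m}$. There are at most $q^{c_1m/4}$ tensors of level $0$.

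\emph{Step 3: levels $k\ge1$.} Let $\cE$ be the event attached to $\bT$, and put $p=\Pr(\cE)\ge p_k$. Condition on the noise and on the set $B$ of indices whose seeds satisfy $\cE$. These data determine whether $\cG_\cE$ holds; assume that it does. Then $|B|\ge(p-q\eta)m$, and the $D_i$ are conditionally independent.

Since $\rho<\theta$, feasibility of $\bT$ implies
\[
\prod_{i=1}^mP_\rho(z_i-D_i)\ge q^{-mH_q(\rho)}.
\]
We bound the conditional expectation of each factor. For $i\in B$, it is at most $1/q+\eta$ by Lemma~\ref{lem:design}(b). For $i\notin B$, it equals $Q(z_i)$, where $Q$ is the convolution of $P_\rho$ with the conditional distribution of $D_i$. This distribution $Q$ is the same for all $i\notin B$.

The likelihood of a sample is maximized by its empirical distribution. Therefore
\[
\prod_{i\notin B}Q(z_i)\le q^{-m\psi((N_v/m)_{v})},
\]
where
\[
\psi\big((t_v)_v\big)=\sum_vt_v\log\frac{\sum_ut_u}{t_v}.
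\]
The function $\psi$ is uniformly continuous on $[0,1]^q$, and $\psi((1-p)P_\epsilon)=(1-p)H_q(\epsilon)$. By~\eqref{typ} and Markov's inequality, the conditional probability that $\bT$ is feasible is at most
\begin{align*}
&q^{mH_q(\rho)}\,(1/q+\eta)^{|B|}\,q^{-m\psi((N_v/m)_v)}\\
&\qquad\le q^{m[H_q(\epsilon)-p-(1-p)H_q(\epsilon)+\zeta(\eta)]}\\
&\qquad=q^{-m(pC-\zeta(\eta))}.
\end{align*}
Here $\zeta$ is a function determined by $q$ and $\epsilon$, and $\zeta(\eta)\to0$ as $\eta\to0$. We fix $\eta$ so that $\zeta(\eta)\le c_1/4$.

By~\eqref{kp} and Lemma~\ref{lem:design}(a), there are at most $q^{(p_kC/(1+\gamma)+c_1/4)m}$ tensors of level $k$. Their total contribution is at most
\[
q^{-m[\gamma Cp_k/(1+\gamma)-c_1/2]}\le q^{-c_1m/2}.
\]

Summing over the levels gives $P_e\le e^{-\eta^2m}+(d+1)q^{-c_1m/2}$. This is at most $e^{-cm}$ for large $r_0$ and small $c$.
\end{proof}

For $r\to\infty$ and $r=o(n)$, Theorems~\ref{thm:conv2} and~\ref{thm:ach2} show that the channel and the sensing rank affect the number of measurements through the two separate factors $1/C$ and $\kappa/d$. The second factor equals one precisely when~\eqref{noloss} holds, and the product design then meets the converse $dnr/C$ of~\cite{EM11}. The theorems do not give the exact constant for small fixed $r$ or for $r$ comparable to $n$, and they make no claim about the running time of the decoder.

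\end{document}
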